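\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\overline{\mathbb{E}}}
\newcommand{\Nor}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of an Unknown Noise Variance in Polynomial Regression with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder describes $n$ noisy values of a polynomial at rate $R$, and a decoder that holds the covariates fits its $k$ coefficients. Wei, Mary and Dupraz gave a scheme that multiplies the covariance of least squares by a constant, provided that the encoder knows the variance $v$ of the Gaussian noise. This paper studies the price of dropping that assumption. We allow shared randomness, cap the losses at a level growing with $n$, and take the worst case over sources obeying moment bounds. For $k\ge3$, we find the exact asymptotic region of rates, worst-direction estimation errors and distortions that one scheme can attain across all noise levels. It is given by a Kraft-type integral inequality, and it exhibits a strict trade-off between reconstruction at one noise level and regression at another. For $K>k$, keeping the excess generalization error below $Kv/n$ for all $v\in[v_0,v_1]$ costs an extra $\frac{k-2}{2(K-2)}\ln\frac{v_1}{v_0}$ nats per sample, to within half a bit. For straight lines the extra cost is exactly zero. For $k\ge3$ and covariates known to be uniform, the worst-case excess error grows by a factor of order $\ln n$ when $v$ ranges over $[n^{-b},1]$ with $b>4$.
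\end{abstract}

\begin{IEEEkeywords}
Source coding with side information, polynomial regression, adaptation, converse bounds, Fisher information
\end{IEEEkeywords}

\section{Introduction}
A sensor that reports measurements to a server seldom knows how much of their variability the server's covariates will explain. Yet this is the quantity to which a code with side information must be tuned. It is therefore natural to ask whether one code can serve a learning task well at every noise level.

Learning from compressed responses was formalized by Raginsky~\cite{raginsky}. Wei, Mary and Dupraz improved his bound for linear regression~\cite{wei23} and then for polynomial regression~\cite{wei24}. Their scheme combines a Gaussian test channel, binning and least squares. At rate $R$, it has the covariance that uncompressed least squares would have if the noise variance $v$ were replaced by $v/(1-e^{-2R})$. The same message attains the Wyner--Ziv distortion, so they find no trade-off between the two tasks. They leave the converse open. In their model the polynomial and the covariate law are unknown, but $v$ is given to the encoder.

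This paper shows that the last assumption is essential from degree two on, in the minimax sense of Section~\ref{sec:problem}. Let $k$ be the number of coefficients, and suppose that a scheme performs in every direction like least squares with noise variance $L(v)$ when the true variance is $v$. For $k\ge3$ we prove that
\[
\int_0^\infty\frac{dv}{L(v)}\le 2R ,
\]
and a monotone correction of this inequality gives the exact region, distortion included. In particular, no finite rate gives $L(v)=O(v)$ as $v\to0$. For the generalization error, only $k-2$ of the $k$ coefficients pay this price, so straight lines adapt for free. The hard sources behind these bounds have clustered covariates. We therefore also prove a logarithmic penalty for the uniform covariates used in the example of~\cite{wei24}, when polynomially small variances are allowed.

For reconstruction alone, side information of uncertain quality is the problem of Heegard and Berger~\cite{hb}. Its Gaussian case is solved by layered coding~\cite{hb,td,ng}. The distortion part of our region is that solution in the limit of large source variance, and we use the same layering. Mayekar, Suresh and Tyagi~\cite{mst} give quantizers for mean estimation when the distance to the side information is unknown. These results do not bound the error of regression, where the decoder needs only $k$ numbers and need not reconstruct the responses. The case $k=2$ shows that the two problems can behave differently.

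Estimation under rate constraints goes back to~\cite{zb,ha}, and lower bounds for correlations appear in~\cite{hlps}. The closest result on adaptation that we know is that of Cai and Wei~\cite{cw}, who determine the order of the communication needed to estimate a Gaussian mean with unknown variance. Their obstruction comes from splitting the sample among many encoders. Here one encoder sees all the responses, and the obstruction comes from the covariates that it does not see.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:region} gives the exact region, Section~\ref{sec:gen} treats the generalization error, and Section~\ref{sec:uniform} treats uniform covariates. Section~\ref{sec:num} evaluates the bounds.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\vec1$ is the all-ones vector. Rates are in nats, $h$ is differential entropy, and $\varphi_v$ is the $\Nor(0,v)$ density. An event is \emph{negligible} if its probability is $O(n^{-a})$ for every $a$, uniformly over the sources under discussion.

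\subsection{Source definitions}
Fix $k\ge2$ and put $\vec Y^\star=[1,Y,\dots,Y^{k-1}]^T$. The data are $n$ independent copies of $(X,Y)$, where
\begin{equation}
X=f(Y)+N,\qquad f(Y)=\vec\beta^T\vec Y^\star,
\end{equation}
and $N\sim\Nor(0,v)$ is independent of $Y$. Let $\Sigma=\E[\vec Y^\star\vec Y^{\star T}]$. The class $\mathcal P_C$ consists of the pairs $(P_Y,\vec\beta)$ for which $\Sigma$ is finite and invertible and
\begin{equation}
\E\big[(\vec Y^{\star T}\Sigma^{-1}\vec Y^\star)^2\big]\le C,\qquad \E[f(Y)^2]\le C .
\end{equation}

\subsection{Polynomial regression}
An estimate $\hat{\vec\beta}$ has generalization error
\[
G=v+(\hat{\vec\beta}-\vec\beta)^T\Sigma(\hat{\vec\beta}-\vec\beta).
\]
Rare degenerate samples can make its expectation infinite, so we use the capped mean $\Ec[Z]=\E[\min\{Z,n\}]$. Our lower bounds hold a fortiori without the cap. With suprema over $\mathcal P_C$, define
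\begin{align}
\Delta_n(v)&=\sup\ \Ec\big[n(G-v)\big],\\
L_n(v)&=\sup\ \sup_{\vec a\ne0}\ \Ec\bigg[\frac{n(\vec a^T(\hat{\vec\beta}-\vec\beta))^2}{\vec a^T\Sigma^{-1}\vec a}\bigg],\\
D_n(v)&=\sup\ \Ec\big[\|\vec X-\hat{\vec X}\|^2/n\big].
\end{align}
These are the excess generalization error, the \emph{directional loss}, and the distortion of a reconstruction $\hat{\vec X}$. Apart from the cap, $L_n(v)\le L$ says that the mean squared error matrix of $\hat{\vec\beta}$ is at most $L\Sigma^{-1}/n$. This is the form of the covariance guarantee in~\cite{wei24}. Note that $L_n\le\Delta_n\le kL_n$.

\subsection{Coding scheme}
\begin{definition}
A scheme of rate $R$ has, for each $n$, an encoder $e_n(\vec X,\Omega)\in\{1,\dots,M_n\}$, with $\limsup\frac1n\ln M_n\le R$. Here $\Omega$ is shared randomness, independent of the data. The decoder computes $\hat{\vec\beta}$ and $\hat{\vec X}$ from $\vec Y$ and $M=(e_n(\vec X,\Omega),\Omega)$. Neither terminal is given $v$, $P_Y$ or $\vec\beta$.
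\end{definition}

\begin{definition}
For each $v>0$ let $L(v)\in(v,\infty]$ and $D(v)\in(0,v)\cup\{\infty\}$, where $\infty$ means that nothing is required. The triple $(R,L,D)$ is achievable if, for every $C$, some scheme of rate $R$ satisfies, for all $v$,
\[
\limsup_{n}L_n(v)\le L(v),\qquad\limsup_{n}D_n(v)\le D(v).
\]
\end{definition}

\begin{definition}
For $K>k$ and $0<v_0\le v_1$, the rate-loss function $R(K;v_0,v_1)$ is the infimum of the rates at which, for every $C$, some scheme has $\limsup_n\Delta_n(v)\le Kv$ for all $v\in[v_0,v_1]$.
\end{definition}

Our converses remain valid if the decoder is told $v$.

\section{Asymptotic rate-loss region}\label{sec:region}

\subsection{Rate-loss region}
Given the requirements $L$ and $D$, put
\begin{equation}\label{eq:tau}
\tau(v)=\inf_{u\ge v}\ \min\Big\{L(u)-u,\ \frac{uD(u)}{u-D(u)}\Big\},
\end{equation}
where the second term is $\infty$ if $D(u)=\infty$. This is the largest test-channel noise variance that meets all the requirements at levels $v$ and above.

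\begin{theorem}\label{th:region}
For $k\ge3$, the triple $(R,L,D)$ is achievable if and only if
\begin{equation}\label{eq:kraft}
\int_0^\infty\frac{dv}{v+\tau(v)}\le2R .
\end{equation}
\end{theorem}

A single requirement $L(v)=v+t$ needs rate $\frac12\ln(1+v/t)$, so the covariance factor of~\cite{wei24} cannot be improved. On the range $0<v\le1$, the loss $L(v)=v+cv\ln(e^2/v)$ is not achievable at any rate, whatever $c>0$. The loss $v+cv\ln^2(e^2/v)$ is achievable at rate $1/(4c)$.

\subsection{Proof of Theorem~\ref{th:region}: Achievability scheme}
We use the Wyner--Ziv form of the Poisson matching lemma.

\begin{lemma}[{\cite[Lemma~2 and proof of Theorem~3]{la}}]\label{lem:pml}
Let $p(\vec z|\vec x)$ and $Q(\vec z|s)$ be conditional densities on $\mathbb R^n$. For each integer $M'\ge1$ there is a code with shared randomness and $M'$ messages with the following property, for any law of $(\vec X,S)$. The encoder sees $\vec X$ and generates $\vec Z$, whose density given $(\vec X,S)$ is $p(\cdot|\vec X)$. The decoder sees $S$ and the message, and fails to recover $\vec Z$ with probability at most
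\[
\E\min\Big\{1,\frac{p(\vec Z|\vec X)}{M'Q(\vec Z|S)}\Big\}.
\]
\end{lemma}

Put $\delta=n^{-1/8}$, $\epsilon=1/\ln^2n$ and $B=\exp(n^{1/4})$. Real numbers are sent on a grid of mesh $1/B$ in $[-B,B]$, at a cost of $O(n^{1/4})$ nats each. Overflow is negligible by Markov's inequality. Rounding errors are smaller than any power of $1/n$, and we omit them.

The first $\lceil\sqrt n\rceil$ samples form a \emph{pilot}, whose responses are sent in this way. From now on, vectors in achievability proofs refer to the remaining samples. We still write $n$ for their number, which changes the bounds by a factor $1+o(1)$. Let $\mathcal H\subset\mathbb R^n$ be the space of evaluations at $\vec Y$ of polynomials of degree less than $k$. Let $\Pi$ be the projection onto $\mathcal H$, and let $\vec s=(f(Y_i))_i$.

\begin{proposition}\label{prop:layers}
Fix $b$ and $C$. Let $\tau$ be nondecreasing on $[v_0,v_1]$, and set $\tau(u)=\tau(v_0)$ for $u<v_0$. The numbers $v_0,v_1$ and the values of $\tau$ may depend on $n$ but lie in $[n^{-b},n^b]$. There is a code with
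\begin{equation}\label{eq:rate}
\frac1n\ln M_n\le\frac12\int_0^{v_1}\frac{du}{u+\tau(u)}+o(1)
\end{equation}
such that, for $v\in[v_0,v_1]$ and sources in $\mathcal P_C$:
\begin{enumerate}
\item From the pilot, the decoder computes numbers $\hat v,t$ and selects one of $O(\ln^3n)$ vectors generated by the encoder. This vector is $\vec U=\vec X+\vec\Phi$, where $\vec\Phi\sim\Nor(0,tI)$ given all the data.
\item Outside a negligible event, $|\hat v/v-1|\le\delta$, $t\le\tau(v)$, and the decoder recovers $\vec U$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{Layers.} Take a grid $v_1=u_1\ge\dots\ge u_{m+1}=v_0$ with consecutive ratios at most $1+\epsilon$ and $1\le m=O(\ln^3n)$. Set $t_0=\infty$, $t_j=\tau(u_{j+1})$ and $a_j=1/t_j-1/t_{j-1}$. Layers with $a_j=0$ are skipped. Using Lemma~\ref{lem:pml} independently for each layer, the encoder generates $\vec Z_j=\vec X+\vec\Xi_j$ with $\vec\Xi_j\sim\Nor(0,I/a_j)$. Then
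\[
\vec U_j=t_j\sum_{i\le j}a_i\vec Z_i=\vec X+\vec\Phi_j,\qquad\vec\Phi_j\sim\Nor(0,t_jI).
\]
Layer $j$ has $\lceil e^{n(r_j+5\delta)}\rceil$ messages, where
\[
r_j=\frac12\ln\frac{1+u_j/t_j}{1+u_j/t_{j-1}} .
\]
Let $\tilde\tau=t_j$ on $(u_{j+1},u_j]$ and $\tilde\tau=t_m$ on $(0,v_0]$. Regrouping the logarithms gives $2\sum_jr_j=\int_0^{v_1}du/(u+\tilde\tau(u))$. Since $\tilde\tau(u)\ge\tau(u/(1+\epsilon))$, this is at most $1+\epsilon$ times the integral in~\eqref{eq:rate}. That integral is $O(\ln n)$ and $m\delta\to0$, so~\eqref{eq:rate} holds.

\emph{Choice of layer.} Let $\hat v$ be the residual mean square of least squares on the pilot. A chi-square tail bound gives $|\hat v/v-1|\le\delta$ outside a negligible event. Select the largest $j\le m$ with $\hat v\le(1+\delta)u_j$, or $j=1$ if there is none. Put $t=t_j$ and $\vec U=\vec U_j$. When $|\hat v/v-1|\le\delta$, we have $t\le\tau(v)$ and $v\le(1+3\delta)u_j$.

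\emph{Decoding.} By a union bound, it suffices to decode each layer with $v\le(1+3\delta)u_j$ from $S=(\vec Y,\vec Z_1,\dots,\vec Z_{j-1})$. Put
\[
\gamma=\frac{u_j}{u_j+t_{j-1}},\qquad c_j=\Big(\frac1{u_j}+\frac1{t_{j-1}}\Big)^{-1}+\frac1{a_j},
\]
so that $a_jc_j=e^{2r_j}$. Take a $1/B$-net of the ball of radius $B$ in $\mathcal H$, with at most $(3B^2)^k$ points. Let $Q$ be the average, over the points $\vec s'$ of the net, of
\[
\Nor\big((1-\gamma)\vec s'+\gamma\vec U_{j-1},\,c_jI\big).
\]
Terms multiplied by $\gamma$ are absent when $j=1$. Outside a negligible event, some $\vec s'$ is within $1/B$ of $\vec s$. The vector
\[
\vec Z_j-(1-\gamma)\vec s-\gamma\vec U_{j-1}=(1-\gamma)\vec N-\gamma\vec\Phi_{j-1}+\vec\Xi_j
\]
has independent centered Gaussian entries of variance at most $(1+3\delta)c_j$. Chi-square bounds for this vector and for $\vec\Xi_j$ give $\ln(p/Q)\le n(r_j+4\delta)$ outside a negligible event. By Lemma~\ref{lem:pml}, decoding failure is negligible.
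\end{IEEEproof}

The empirical version $\hat\Sigma$ of $\Sigma$ satisfies
\begin{equation}\label{eq:gram}
\hat\Sigma\succeq(1-(C+k)\delta)\Sigma
\end{equation}
outside a negligible event. Indeed, let $\vec\psi=\Sigma^{-1/2}\vec Y^\star$. The matrix $\vec\psi\vec\psi^T1\{\|\vec\psi\|^2\le1/\delta\}$ has mean at least $(1-C\delta)I$. By Hoeffding's inequality, each entry of its sample average is within $\delta$ of the mean, except with probability $2e^{-\sqrt n/2}$.

Now assume~\eqref{eq:kraft}. Then $\tau$ in~\eqref{eq:tau} is positive and nondecreasing, and nothing is required where $\tau=\infty$. Exhaust the interval $\{\tau<\infty\}$ by compact intervals $[v_0,v_1]$, growing so slowly with $n$ that Proposition~\ref{prop:layers} applies. The rate is at most $R$.

The decoder applies least squares to $\vec U$. Given the pilot and $\vec Y$, the error of this fit is $\Nor(0,(v+t)\hat\Sigma^{-1}/n)$. Negligible events contribute $o(1)$ to a capped mean, so~\eqref{eq:gram} gives
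\[
\limsup_n L_n(v)\le v+\tau(v)\le L(v).
\]
For reconstruction, take $\hat{\vec X}=\Pi\vec U+\hat\gamma(I-\Pi)\vec U$ with $\hat\gamma=\hat v/(\hat v+t)$. Its conditional distortion is at most
\[
\frac{kt}n+\hat\gamma^2t+(1-\hat\gamma)^2v\le\frac{v\tau(v)}{v+\tau(v)}+o(1)\le D(v)+o(1).
\]
This proves achievability.

\subsection{Proof of Theorem~\ref{th:region}: Converse}
We use two standard tools. Feed the encoder with i.i.d.\ responses of finite variance. Let $\vec T_w=\vec X+\sqrt w\,\vec\Gamma$, where $\vec\Gamma\sim\Nor(0,I)$ is independent of $(\vec X,\Omega)$, and put
\[
F_n(w)=\tfrac1n\E\|\nabla\ln p(\vec T_w|M)\|^2 .
\]
The first lemma collects conditional forms of classical facts~\cite{stam,gsv}. Combining them to prove converses is also classical; see~\cite{gwsv}.

\begin{lemma}\label{lem:area}
\emph{(a)} $\frac1n\E\|\vec X-\E[\vec X|M,\vec T_w]\|^2=w-w^2F_n(w)$.

\emph{(b)} The function $\tau_n(w)=1/F_n(w)-w$ is nondecreasing.

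\emph{(c)} For $0<w_0<w_1$,
\[
\frac12\int_{w_0}^{w_1}F_n(w)\,dw\le\frac{\ln M_n+h(\vec T_{w_1})-h(\vec T_{w_0})}n .
\]
\end{lemma}
\begin{IEEEproof}
We have $\nabla\ln p(\vec T_w|M)=-\E[\vec\Gamma|M,\vec T_w]/\sqrt w$, which gives (a).

For (b), write $\vec T_{w+\eta}=\vec T_w+\sqrt\eta\,\vec\Gamma'$. Its score is the conditional mean of each of the orthogonal vectors $\nabla\ln p(\vec T_w|M)$ and $-\vec\Gamma'/\sqrt\eta$. Hence $F_n(w+\eta)\le\gamma^2F_n(w)+(1-\gamma)^2/\eta$ for every $\gamma$. Minimizing gives $1/F_n(w+\eta)\ge1/F_n(w)+\eta$.

By de Bruijn's identity, the left side of (c) equals $\frac1n[h(\vec T_{w_1}|M)-h(\vec T_{w_0}|M)]$. Now use $I(\vec T_{w_0};M)\le\ln M_n$.
\end{IEEEproof}

\begin{lemma}[van Trees; see~\cite{gl}]\label{lem:vt}
Draw the coordinates of a parameter independently from squared-cosine densities on intervals of half-width $r$. Suppose that the likelihood is absolutely continuous in one coordinate, with a centered score of variance at most $\mathcal I$ on the support of the prior. Then every estimator of that coordinate has average squared error at least $1/(\mathcal I+\pi^2/r^2)$.
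\end{lemma}

The main step is to build regression problems, one for each noise level, that look alike to the encoder and in which $F_n$ is the information about $k-2$ of the coefficients.

\begin{proposition}\label{prop:hard}
Let $k\ge3$, $P>v$, $\alpha=1-v/P$, $w=v/\alpha$ and $C\ge k^2+3+P$. Compute $F_n$ with $\vec X\sim\Nor(0,PI)$. Then every scheme satisfies
\begin{align}
L_n(v)&\ge\alpha^2/F_n(w)-o(1),\label{eq:hL}\\
\Delta_n(v)&\ge\frac{(k-2)\alpha^2}{F_n(w)}+\alpha v+\frac{vP}{P+2w}-o(1),\label{eq:hG}\\
D_n(v)&\ge w-w^2F_n(w)-o(1).\label{eq:hD}
\end{align}
\end{proposition}

\begin{IEEEproof}
\emph{A reference experiment.} Let $J$ be uniform on $\{1,\dots,k-1\}$. Let $q_0=1,q_1,\dots,q_{k-2}$ be polynomials of degree at most $k-2$ that are orthonormal under this law. Each coordinate of the parameter $(c,\theta_0,\dots,\theta_{k-2})$ lies within $r=n^{-1/4}$ of the corresponding coordinate of $(1,0,\dots,0)$. Write $\theta(\cdot)=\sum_l\theta_lq_l(\cdot)$.

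Draw $X\sim\Nor(0,P)$ and $T=X+\sqrt w\,\Gamma$ independently of $J$, and define $W$ by
\begin{equation}
cW+\theta(J)=\alpha T .
\end{equation}
Since $\alpha T=\E[X|T]$ and $\mathrm{Var}(X|T)=v$,
\begin{equation}\label{eq:ancova}
X=cW+\theta(J)+N,
\end{equation}
with $N\sim\Nor(0,v)$ independent of $(J,W)$. The law of $\vec X$, and hence that of $M$, depends neither on the parameter nor on $v$.

\emph{Fisher information.} The likelihood of $(M,\vec J,\vec W)$ is proportional to $c^np(\vec T|M)$. The score for $\theta_l$ is therefore
\[
\alpha^{-1}\sum_iq_l(J_i)\,\partial_i\ln p(\vec T|M).
\]
For $l\ge1$, the $q_l(J_i)$ are centered, of unit variance, and independent of each other and of $(\vec T,M)$. Thus the information for $\theta_l$ is exactly $nF_n(w)/\alpha^2$, at every parameter value. By Lemma~\ref{lem:area}(a), $F_n(w)\ge1/(P+w)$, so the prior term $\pi^2/r^2$ is of smaller order.

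For $\theta_0$ and $c$, reveal $\vec X$ as well. The scores of one sample are then $-\Gamma/(\alpha\sqrt w)$ and
\[
c^{-1}\big[1-\Gamma^2-\Gamma(X-\theta(J)/\alpha)/\sqrt w\big].
\]
Their variances are $1/(\alpha v)$ and $2+P/w+o(1)$. By Lemma~\ref{lem:vt}, $n$ times the average squared errors for $\theta_l$ ($l\ge1$), $\theta_0$ and $c$ are at least
\begin{equation}\label{eq:three}
\frac{\alpha^2}{F_n(w)},\qquad\alpha v,\qquad\frac w{P+2w},
\end{equation}
respectively, up to $o(1)$.

\emph{Embedding in the polynomial model.} Let $A=n^3$ and $\omega(y)=\prod_{j=1}^{k-1}(y-j)$. Define
\[
Y=J+\frac W{A\omega'(J)},\qquad f(y)=cA\omega(y)+\theta(y).
\]
The degree of $f$ is $k-1$, and the map $(J,W)\mapsto Y$ does not involve the parameter. By Taylor expansion, $A\omega(Y)-W$ and $q_l(Y)-q_l(J)$ are $O(1/A)$ in $L^4$, uniformly in the parameter.

It follows that the Gram matrix of the basis
\[
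A\omega/\sqrt{\alpha P},\ q_0,\dots,q_{k-2}
\]
tends to the identity. Moreover $\E(\vec Y^{\star T}\Sigma^{-1}\vec Y^\star)^2\to k^2+2$ and $\E f(Y)^2\to\alpha P$. These sources thus lie in $\mathcal P_C$ for large $n$.

Replacing~\eqref{eq:ancova} by $X=f(Y)+N$ changes the law of $(\vec X,\vec J,\vec W)$ by a relative entropy $O(n/A^2)$. By Pinsker's inequality, capped means change by $o(1)$.

In the basis above, the estimation errors are $\sqrt{\alpha P}(\hat c-c)$ and $\hat\theta_l-\theta_l$. Clip the estimates to the support of the prior. This does not increase the errors, and it makes the cap inactive. Since $\alpha w=v$, the bounds~\eqref{eq:three} give~\eqref{eq:hL} and~\eqref{eq:hG}.

For~\eqref{eq:hD}, fix the parameter and clip $X_i$ and $\hat X_i$ to $[-\sqrt n/2,\sqrt n/2]$. The distortion does not increase and is now at most $n$, so we may pass to the reference experiment. There, clipping changes $X_i$ by $o(1)$ in $L^2$, and $\vec J$ is independent of $(\vec X,M,\vec T)$. Lemma~\ref{lem:area}(a) gives~\eqref{eq:hD}.
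\end{IEEEproof}

Suppose that $(R,L,D)$ is achievable. For each integer $P$, take a scheme for $C=k^2+3+P$. Fix $0<v\le u<P$ and apply Proposition~\ref{prop:hard} at noise level $u$, so that $\alpha=1-u/P$ and $w=u/\alpha\ge v$. Note that $w-w^2F_n(w)=w\tau_n(w)/(w+\tau_n(w))$. By Lemma~\ref{lem:area}(b), \eqref{eq:hL} and~\eqref{eq:hD},
\[
\limsup_n\tau_n(v)\le\min\Big\{\frac{L(u)}{\alpha^2}-w,\ \frac{wD(u)}{w-D(u)}\Big\}.
\]
Let $P\to\infty$ and then take the infimum over $u\ge v$. This gives
\begin{equation}\label{eq:liminf}
\liminf_{P}\ \liminf_nF_n(v)\ge\frac1{v+\tau(v)} .
\end{equation}
On the other hand, Lemma~\ref{lem:area}(c) gives
\begin{equation}\label{eq:budget}
\int_{w_0}^{w_1}F_n(v)\,dv\le\frac2n\ln M_n+\ln\frac{P+w_1}{P+w_0}.
\end{equation}
Apply Fatou's lemma in $n$ and then in $P$. Letting $w_0\to0$ and $w_1\to\infty$ proves~\eqref{eq:kraft}.\hfill\IEEEQED

\subsection{Trade-off between data reconstruction and regression}
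At a single noise level, Theorem~\ref{th:region} charges only for the more demanding task, in agreement with~\cite{wei24}. Across noise levels the tasks compete.

\begin{corollary}
Let $k\ge3$, $0<D<v_0<v_1$ and $v_1+\frac{v_0D}{v_0-D}<L<\infty$. The least rate for distortion $D$ at variance $v_0$ together with directional loss $L$ at variance $v_1$ is
\[
\frac12\ln\frac{v_0}D+\frac12\ln\frac L{L-v_1+v_0}.
\]
It strictly exceeds the rate needed for either task alone. In particular, at the Wyner--Ziv rate $\frac12\ln(v_0/D)$, distortion $D$ at $v_0$ is not achievable together with any finite loss at $v_1$.
\end{corollary}
\begin{IEEEproof}
Here $\tau$ equals $v_0D/(v_0-D)$ on $(0,v_0]$, equals $L-v_1$ on $(v_0,v_1]$, and is infinite beyond. Integrating gives the formula. Dropping either requirement strictly increases $\tau$ on one of the two intervals.
\end{IEEEproof}

\section{Rate-loss function for the generalization error}\label{sec:gen}

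\subsection{Rate-loss bounds}
In~\eqref{eq:hG}, two directions escape the rate constraint: the constant term and the scale of $f$. The next result shows that a scheme can exploit both.

\begin{theorem}\label{th:gen}
For $K>k\ge2$ and $0<v_0\le v_1$, put
\[
\bar R=\frac12\ln\frac{K-1}{K-k}+\frac{k-2}{2(K-2)}\ln\frac{v_1}{v_0}.
\]
If $k=2$ or $v_0=v_1$, then $R(K;v_0,v_1)=\bar R$. If $k\ge3$, then
\begin{equation}\label{eq:sandwich}
\bar R-\frac12\ln\frac{K-1}{K-2}\le R(K;v_0,v_1)\le\bar R .
\end{equation}
\end{theorem}

The gap in~\eqref{eq:sandwich} is less than half a bit. For $k\ge3$ and fixed $R>0$, the best constant $K$ is therefore asymptotic to $\frac{k-2}{2R}\ln(v_1/v_0)$ as $v_1/v_0\to\infty$. For $k=2$ it is $1+1/(1-e^{-2R})$ on every range of variances.

\subsection{Proof of Theorem~\ref{th:gen}: Achievability scheme}\label{sec:calib}
We make the coding noise orthogonal to $\vec1$ and $\vec X$. Rescaling a quantized vector so that its error is orthogonal to the input is used for mean and inner-product estimation in~\cite{drive,rabitq}. For later use, we allow $v_0,v_1\in[n^{-b},n^b]$ and $K=O(\ln n)$ to depend on $n$, with $K-k$ bounded away from zero.

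Let $\bar X$ be the sample mean, $\vec X_c=\vec X-\bar X\vec1$, and
\[
\hat P=\|\vec X_c\|^2/n,\qquad\bar v=\|(I-\Pi)\vec X\|^2/n\le\hat P .
\]
Let $\lambda$ be the least point of the grid $\{u_j\}$ that is at least $\min\{(1+\epsilon)\hat P,v_1\}$. Outside a negligible event $|\bar v/v-1|\le\delta$, and then
\begin{equation}\label{eq:lambda}
v\le\lambda\le(1+\epsilon)^2\hat P .
\end{equation}
The encoder announces $\lambda$ and uses the code of Proposition~\ref{prop:layers} on $[v_0,\lambda]$, with the nondecreasing function
\[
\tau^\lambda(u)=\frac{(K-k)u}{k-2+u/\lambda}.
\]
Think of the codes for all grid points as being run in parallel. Since $\lambda$ is a function of $\vec X$, the selected noise $\vec\Phi$ is still $\Nor(0,tI)$ given the data. Decoding failure is negligible, by a union bound over the grid points that are at least $v$.

For $z=u/\lambda$ we have
\[
\frac u{u+\tau^\lambda(u)}=\frac{k-2+z}{K-2+z}\le\frac{k-2}{K-2}+\frac z{K-2+z}.
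\]
With $z_0=v_0/\lambda$, the integral in~\eqref{eq:rate} is thus at most
\[
\ln\frac{K-2+z_0}{K-k}+\frac{k-2}{K-2}\ln\frac\lambda{v_0}+\ln\frac{K-1}{K-2+z_0}\le2\bar R .
\]

The encoder also sends $\bar X$ and, for each layer, the number $\langle\vec\Phi_j,\vec X_c\rangle/\|\vec X_c\|^2$. This costs $o(n)$ nats. Let $\kappa$ be this number for the selected layer. The decoder applies least squares to
\[
\vec U'=\bar X\vec1+\frac{\vec U-\bar U\vec1}{1+\kappa}=\vec X+\frac{\vec\Phi^\perp}{1+\kappa},
\]
where $\vec\Phi^\perp$ is the part of $\vec\Phi$ orthogonal to $\vec1$ and $\vec X_c$.

Given the data, $\kappa\sim\Nor(0,t/(n\hat P))$ is independent of $\vec\Phi^\perp$. Since $t\le(K-k)\lambda$, \eqref{eq:lambda} gives $|\kappa|\le\delta$ outside a negligible event. Also, $\vec\Phi^\perp$ is conditionally centered, and when $\dim\mathcal H=k$,
\begin{align*}
\E\big[\|\Pi\vec\Phi^\perp\|^2\,\big|\,\text{data}\big]&=t\Big(k-1-\frac{\|\Pi\vec X_c\|^2}{\|\vec X_c\|^2}\Big)\\
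&=t\,(k-2+\bar v/\hat P).
\end{align*}
By~\eqref{eq:lambda} and $t\le\tau^\lambda(v)$, this is at most $(1+o(1))(K-k)v$. By~\eqref{eq:gram},
\[
n(G-v)\le(1+o(1))\big\|\Pi\vec N+\Pi\vec\Phi^\perp/(1+\kappa)\big\|^2 .
\]
The cross term has mean zero given the data and $\kappa$, and $\E\|\Pi\vec N\|^2\le kv$. Hence $\Delta_n(v)\le(1+o(1))Kv$, uniformly on $[v_0,v_1]$.

\subsection{Proof of Theorem~\ref{th:gen}: Converse}
Let $k\ge3$. By~\eqref{eq:hG} and Lemma~\ref{lem:area}(b), the requirement $\limsup\Delta_n(v)\le Kv$ on $[v_0,v_1]$ gives~\eqref{eq:liminf} for $v\le v_1$, with
\[
\tau(v)=\frac{K-k}{k-2}\max\{v,v_0\}.
\]
Then~\eqref{eq:budget} and Fatou's lemma yield
\[
2R\ge\ln\frac{K-2}{K-k}+\frac{k-2}{K-2}\ln\frac{v_1}{v_0},
\]
which is the lower bound in~\eqref{eq:sandwich}.

It remains to show that, for every $k\ge2$, a single variance already requires $2R\ge\ln\frac{K-1}{K-k}$. As in lower bounds for correlation estimation~\cite{hlps}, we work near independence. Let $Y$ be uniform on $k$ points, with orthonormal polynomials $q_0=1,q_1,\dots,q_{k-1}$. Let $f=\sum_l\theta_lq_l$ with $|\theta_l|\le n^{-1/4}$.

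Fix the parameter. Attach to each sample a flag $S_i\in\{0,1\}$, equal to $1$ with conditional probability
\[
\min_y\varphi_v(X_i-f(y))\big/\varphi_v(X_i-f(Y_i)),
\]
where the minimum is over the $k$ points. Then $\Pr[S_i=0]=o(1)$. Given $\vec S$, the flagged covariates are i.i.d.\ uniform, and independent of $\vec X$, $M$ and the other covariates. So $\tilde{\vec X}=\E[\vec X|M,\vec Y,\vec S]$ does not depend on them.

The score of $(M,\vec Y)$ for $\theta_l$ is $v^{-1}\E[\sum_iq_l(Y_i)N_i|M,\vec Y]$. For $l\ge1$, write
\[
q_l(Y_i)N_i=S_iq_l(Y_i)X_i+\xi_i .
\]
The $\xi_i$ are i.i.d.\ and centered, with variance $o(1)$. Conditioning also on $\vec S$ can only increase the second moment of a conditional mean, and
\[
\E\Big(\sum_iS_iq_l(Y_i)\tilde X_i\Big)^2=\sum_i\E[S_i\tilde X_i^2]\le\E\|\tilde{\vec X}\|^2 .
\]
Since $H(\vec S)=o(n)$, we have $h(\vec X|M,\vec Y,\vec S)\ge h(\vec X|\vec Y)-nR-o(n)$. The Gaussian maximum-entropy bound gives $\E\|\vec X-\tilde{\vec X}\|^2\ge nv(e^{-2R}-o(1))$. As $\E\|\vec X\|^2=nv(1+o(1))$, we obtain
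\[
\E\|\tilde{\vec X}\|^2\le nv(1-e^{-2R}+o(1)).
\]
The information is therefore at most $n(1-e^{-2R}+o(1))/v$ for $l\ge1$, uniformly in the parameter. It is at most $n/v$ for $l=0$. Clipping the estimates and applying Lemma~\ref{lem:vt} gives
\[
K\ge1+\frac{k-1}{1-e^{-2R}},
\]
which is the claimed bound.\hfill\IEEEQED

\section{Rate-loss bound for uniform covariates}\label{sec:uniform}
The covariate laws in Proposition~\ref{prop:hard} are clustered and change with $n$. We now let $Y$ be uniform on $[-1,1]$, as in the example of~\cite{wei24}, and let both terminals know this. Define, without any cap,
\[
K_n=\inf\ \sup_{n^{-b}\le v\le1}\ \sup_{\|\vec\beta\|\le2}\ \frac nv\,\E[G-v],
\]
where the infimum is over codes with $\ln M_n\le nR$.

\begin{theorem}\label{th:uniform}
For fixed $k\ge3$, $R>0$ and $b>4$,
\[
\frac{b-4}{6R}-o(1)\le\frac{K_n}{\ln n}\le\frac{(k-2)b}{2R}+o(1).
\]
If the code may depend on $v$, the corresponding quantity stays bounded.
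\end{theorem}

\begin{IEEEproof}
\emph{Upper bounds.} Use Section~\ref{sec:calib} with $K=(1+\eta)\frac{(k-2)b}{2R}\ln n$, for any fixed $\eta>0$. For known variance, use $v_0=v_1=v$ and a large constant $K$. Project $\hat{\vec\beta}$ onto $\{\|\vec\beta\|\le2\}$ in the norm defined by $\Sigma$. This does not increase $G-v$ and makes it bounded, so no cap is needed.

\emph{A poorly served noise level.} Let $\mu(x)=1/(2\sqrt x)$ on $(0,1)$ be the density of $Y^2$. Compute $F_n$ with i.i.d.\ responses of density $\mu$. The entropy $h(X_1)$ is finite, and $h(X_1+\sqrt w\,\Gamma)$ decreases to it as $w\to0$, by lower semicontinuity of the relative entropy to a Gaussian. With $w_1=n^{-4}/\ln^2n$, Lemma~\ref{lem:area}(c) gives $\int_{n^{-b}}^{w_1}F_n\le2R+o(1)$. Hence some $v\in[n^{-b},w_1]$ satisfies
\[
vF_n(v)\le\zeta_n:=\frac{2R+o(1)}{(b-4)\ln n}.
\]
Fix this $v$ and put $\sigma=\sqrt v$, so that $n\sqrt\sigma\to0$.

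\emph{A reference experiment.} Take $f(y)=y^2+\theta y$ with $|\theta|\le\sigma$. Let $J=\operatorname{sign}Y$ and $W=Y^2$. Given $J$, the pair $(X,W)$ has density
\begin{equation}\label{eq:true}
\mu(w)\,\varphi_v(x-w-\theta J\sqrt w).
\end{equation}
Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(w)=\sqrt w$ on $[\sigma,1-\sigma]$ and $|\chi'|\le\sigma^{-1/2}$. In the reference experiment, $X\sim\mu$, $T=X+\sigma\Gamma$, the sign $J$ is uniform and independent of these, and $W$ solves
\[
W+\theta J\chi(W)=T .
\]
The solution is unique because $|\theta\chi'|\le\sqrt\sigma<1$. The decoder is run on $J\sqrt{|W|}$. The density of $(X,W)$ given $J$ is now
\begin{equation}\label{eq:ref}
\mu(x)\,\varphi_v(x-w-\theta J\chi(w))\,(1+\theta J\chi'(w)).
\end{equation}

We pass from~\eqref{eq:true} to~\eqref{eq:ref} in three steps, each of which costs $O(\sqrt\sigma)$ in $L^1$. First, replace $\sqrt w$ by $\chi(w)$. They differ on a set of $\mu$-mass $O(\sqrt\sigma)$. Second, replace $\mu(w)$ by $\mu(x)$. Since $\|\mu(\cdot+z)-\mu\|_1\le2\sqrt{|z|}$, this costs at most
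\[
\int2\sqrt{|z|}\,\sup_{|a|\le\sigma}\varphi_v(z-a)\,dz=O(\sqrt\sigma).
\]
Third, insert the last factor, which is $1+O(\sqrt\sigma)$. The two $n$-sample experiments are thus within total variation $O(n\sqrt\sigma)=o(1)$.

\emph{Fisher information.} The score of~\eqref{eq:ref} is
\[
-\frac{J\chi(W)\Gamma}\sigma+\frac{J\chi'(W)}{1+\theta J\chi'(W)}=-\frac{J\chi(T)\Gamma}\sigma+\xi .
\]
Here $\xi$ is centered, and $|\xi|\le(|\Gamma|+2)/\sqrt\sigma$ because $|\chi(W)-\chi(T)|\le\sqrt\sigma$. Sum over the samples and condition on $(M,\vec J,\vec W)$. The main term becomes
\[
\sum_iJ_i\chi(T_i)\,\partial_i\ln p(\vec T|M).
\]
Its second moment is at most $nF_n(v)$, since the signs are independent of $(\vec T,M)$. The decoder's information about $\theta$ is therefore at most
\[
\big(\sqrt{nF_n(v)}+3\sqrt{n/\sigma}\big)^2\le(1+o(1))\,n\zeta_n/v .
\]

\emph{The loss.} For the fitted polynomial $\hat f$, put $\hat\theta=\frac32\int_{-1}^1y\hat f(y)\,dy$. Bessel's inequality gives $G-v\ge(\hat\theta-\theta)^2/3$. Fix $H>0$ and put $r=H\sqrt{v/(n\zeta_n)}$, which is at most $\sigma$ for large $n$. Clip $\hat\theta$ to $[-r,r]$. By Lemma~\ref{lem:vt}, its average squared error in the reference experiment is at least
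\[
\frac v{n\zeta_n}\cdot\frac1{1+\pi^2/H^2+o(1)} .
\]
Passing to the true experiment changes this by $o(r^2)$. Letting $n\to\infty$ and then $H\to\infty$ gives $K_n\ge(1-o(1))/(3\zeta_n)$.
\end{IEEEproof}

\section{Numerical results}\label{sec:num}
Table~\ref{tab} evaluates Theorem~\ref{th:gen} at $K=2k$, twice the asymptotic excess error of uncompressed least squares. With known variance, less than half a bit per sample suffices in all three cases. If the standard deviation is known only to within a factor of $100$, a quadratic needs about five times its known-variance rate, while a straight line needs no more.

\begin{table}[h]
\centering
\caption{Bounds on $R(2k;v_0,v_1)$ in bits per sample, rounded}
\label{tab}
\begin{tabular}{c|cccc}
$\sqrt{v_1/v_0}$ & $1$ & $10$ & $100$ & $1000$\\\hline
$k=2$ & 0.29 & 0.29 & 0.29 & 0.29\\
$k=3$ & 0.37 & 1.04--1.20 & 1.87--2.03 & 2.70--2.86\\
$k=10$ & 0.46 & 1.90--1.94 & 3.38--3.42 & 4.85--4.89
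\end{tabular}
\end{table}

\section{Conclusion}
For polynomials of degree at least two, an encoder that does not know the noise variance must divide its rate among the possible noise levels. In the minimax setting considered here, inequality~\eqref{eq:kraft} describes this division exactly for the directional loss and the distortion. For the generalization error, the rate is determined exactly for straight lines and to within half a bit otherwise. Closing that gap remains open, as do the sharp constant in Theorem~\ref{th:uniform} and the behavior of $K_n$ for $b\le4$.

\end{document}
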